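\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{D}}

\begin{document}

\title{A Short Proof of the Demand Gap Theorem for Prediction Provision within a Virtual Power Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A virtual power plant can sell each consumer predictions of all its renewable outputs, or of the local output only. For a large-population linear-quadratic model, Chen, Li, Zhao and Wei proved that the demand gap between these two schemes has zero mean and bounded variance, provided that precisions are chosen optimally and a convergence condition holds. Their proof solves both schemes in closed form and then distinguishes three regimes of uncertainty. This paper gives a proof from the definition of the model that needs neither step. The error of the average price prediction has a coefficient that obeys two inequalities, one from market clearing and one from the choice of precision. Their product bounds the variance of the error, and the gap is a simple combination of such errors. For uncorrelated outputs and noises, the setting used implicitly in the original proof, we obtain an explicit bound that is uniform in the output variances. With two or more subregions it is within a factor of 16 of the best such bound. In the same setting, the first inequality also yields the theorem that predictions improve total surplus.
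\end{abstract}

\section*{Nomenclature}
\subsection{Indices and Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\overline w_l,\sigma_l^2$}]
\item[$i;\ j,l$] Index of consumers; indices of subregions.
\item[$I,L$] Consumers per subregion; number of subregions.
\item[$\overline w_l,\sigma_l^2$] Mean and variance of the output $W_l$.
\item[$\alpha,\beta_0$] Price coefficients; $\gamma=I\alpha$ and $\zeta=L\gamma$.
\item[$u,t;\ m$] Utility coefficients; prediction cost coefficient.
\end{IEEEdescription}
\subsection{Variables}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\overline w_l,\sigma_l^2$}]
\item[$X_l$] Centered output $W_l-\overline w_l$.
\item[$D_i,\overline D$] Individual and average demand.
\item[$\lambda,\hat\lambda_i$] Price, and its prediction by consumer $i$.
\item[$\varepsilon_{il},\tau_{il}$] Noise and precision of a prediction.
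\item[$p_l,r_l$] Sensitivity to $X_l$ of the price and of its average prediction error.
\item[$\Delta_l$] Demand gap in subregion $l$.
\end{IEEEdescription}

\section{Introduction}

\IEEEPARstart{W}{hen} renewable sources supply a sizable share of a market, consumers must fix their demand before the price is known. A virtual power plant (VPP) can assist them by selling predictions of renewable output. Under a centralized scheme, everyone receives predictions for every subregion (SR). Under a decentralized scheme, predictions stay inside their SR and only aggregate signals are exchanged. The latter saves communication and protects local data, so one would like to know how much it changes consumption.

This question was answered by Chen, Li, Zhao and Wei \cite{chen}. Their main result, Theorem~2, states that the gap in average demand between the schemes has zero mean and bounded variance. The content of ``bounded'' is uniformity: their proof covers all values of the output variances at once. Their Theorem~1 places the total surplus under centralized predictions between its values under no information and under complete information.

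Costly information has a longer history in economics. The equilibrium precision in Cournot markets was derived in \cite{li,vives88}; see \cite[Ch.~1]{vives08} for an exposition. General linear-quadratic Gaussian games were treated in \cite{colombo}. The first-order condition for precision was used in \cite{ui} to express the dispersion of actions through the marginal cost of information. The efficiency of a competitive market, given its information structure, was shown in \cite{vives88} and is related to the team theory of \cite{radner}.

The only proof of the gap theorem that we know is the original one. It derives the policy coefficients and optimal precisions of both schemes, the eigenvalues of the iteration, and a formula for its limit \cite[Props.~1--5]{chen}. It then expands the variance and evaluates two kinds of terms in each of three regimes. This paper makes two contributions.

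1) \textbf{Proof}. The gap theorem, including convergence, is derived from one lemma that serves both schemes. The argument uses no formula for the optimal precisions or the equilibrium demands, and it has no regimes. It is contained in Appendices~A and~C, and no result of \cite{chen} is assumed. The same lemma gives the surplus theorem.

2) \textbf{Bound}. In the large-population model with uncorrelated outputs and noises, optimal precisions, and the convergence condition of \cite{chen}, the variance of the gap is at most
\[
(1+L^{1/4})^2\,\frac{\alpha}{u^2}\sqrt{2mu/I}.
\]
For $L\ge2$, suitable output variances attain at least $1/16$ of this value.

The ingredients are classical. One inequality of our lemma is the first-order condition of \cite{li,vives88,colombo}, which \cite{chen} solves for the precision. The convergence step is the usual argument for a diagonally dominant Jacobi iteration \cite{varga}. The simplification comes from reading the first-order condition as a bound on the price prediction error, and from comparing the two schemes through these errors alone. The surplus theorem is included for completeness. Its ordering also follows from the efficiency principle of \cite{vives88}, and we claim no new principle there.

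Section~II sets up the model and states the lemma. Sections~III and~IV treat the centralized and decentralized schemes. Section~V examines the sharpness of the bound. Theorems are numbered as in \cite{chen}.

\section{Problem Formulation}

The model is that of \cite{chen}. We write $\Var(\cdot)$ for variance and $\|Y\|=(\E[Y^2])^{1/2}$.

\subsection{Market setting}

SR $l\in\{1,\dots,L\}$ has a random renewable output $W_l$ with mean $\overline w_l$ and variance $\sigma_l^2\in(0,\infty)$. Put $X_l=W_l-\overline w_l$. When the total demand of the VPP is $x$, the price is
\[
\lambda(x,W)=\alpha\Big(x-\sum_{l=1}^L W_l\Big)+\beta_0,\qquad \alpha>0.
\]
A consumer with demand $D$ has utility $U(D)=tD-uD^2/2$, where $u,t>0$.

\subsection{Prediction information}

A prediction of $W_l$ sold to consumer $i$ has the form $W_l+\varepsilon_{il}$. The assumptions are as follows.
\begin{itemize}
\item[A1:] Every SR contains $I$ identical consumers.
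\item[A2:] For each $l$, the noises $\varepsilon_{il}$ are i.i.d.\ across buyers, have mean zero, and are independent of $W_l$.
\item[A3:] For each $i$, the outputs $W_1,\dots,W_L$ and the noises of consumer $i$ are pairwise uncorrelated.
\item[A4:] (Large population.) Consumers take prices as given, and noises are dropped from averages over consumers.
\end{itemize}
Only A1 and A2 are labeled in \cite{chen}. A4 is the convention by which its average demands are defined. A3 is used there without comment, since its formulas for expected utility, surplus and variance have no cross terms. The remarks after the theorems discuss correlated outputs.

The \emph{precision} of a prediction is $\tau_{il}=\sigma_l^2/(\sigma_l^2+\Var(\varepsilon_{il}))$. The variable $X_l-\tau_{il}(X_l+\varepsilon_{il})$ has mean zero and is uncorrelated with all predictions held by $i$. Hence $\tau_{il}(X_l+\varepsilon_{il})$ is the best linear estimator of $X_l$. The value $\tau_{il}=0$ stands for no prediction, and the corresponding terms are then omitted.

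If predictions of $W_l$ are offered to $n$ consumers, consumer $i$ pays
\[
\frac{m}{n\sigma_l^2}\,\frac{\tau_{il}}{1-\tau_{il}},\qquad m\ge0.
\]
At $\tau_{il}=1$ this cost is infinite if $m>0$ and zero if $m=0$.

\subsection{Decisions of consumers}

Both schemes are built from the following object.

\begin{definition}
A \emph{group} $(n,\mathcal S,\beta)$ consists of $n$ consumers who can buy predictions of $W_l$ for $l\in\mathcal S$. They face the price
\[
\lambda=n\alpha\overline D-\alpha\sum_{l\in\mathcal S}W_l+\beta,
\]
where $\overline D$ is their average demand and $\beta$ is treated as a known constant.
\end{definition}

By A2 the members have common precisions $\tau_l$. They use an affine policy $D_i=b_0+\sum_{l\in\mathcal S}b_l(X_l+\varepsilon_{il})$. By A4, $\overline D=b_0+\sum_{l\in\mathcal S}b_lX_l$. Thus, for a constant $\overline\lambda$,
\begin{equation}\label{eq:price}
\lambda=\overline\lambda-\sum_{l\in\mathcal S}p_lX_l,\qquad p_l:=\alpha-n\alpha b_l.
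\end{equation}
Consumer $i$ predicts the price by its best linear estimator $\hat\lambda_i$ and maximizes $U(D_i)-D_i\hat\lambda_i$. The policy must therefore satisfy
\begin{equation}\label{eq:rule}
t-uD_i=\hat\lambda_i=\overline\lambda-\sum_{l\in\mathcal S}p_l\tau_{il}(X_l+\varepsilon_{il}).
\end{equation}
The maximum equals $(t-\hat\lambda_i)^2/(2u)$. Since $\tau_{il}(X_l+\varepsilon_{il})$ has variance $\tau_{il}\sigma_l^2$, the expected payoff after prediction costs is
\begin{equation}\label{eq:payoff}
\frac{(t-\overline\lambda)^2}{2u}
+\sum_{l\in\mathcal S}\left(\frac{p_l^2\sigma_l^2}{2u}\tau_{il}
-\frac{m}{n\sigma_l^2}\frac{\tau_{il}}{1-\tau_{il}}\right).
\end{equation}
The common precisions are \emph{optimal} if the choice $\tau_{il}=\tau_l$ maximizes \eqref{eq:payoff}, with $\overline\lambda$ and the $p_l$ held fixed.

Our proofs apply to any solution of these conditions. Appendix~D checks that there is exactly one, and that it is the one in \cite{chen}.

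\subsection{Error of the price prediction}

\begin{lemma}\label{lem}
Assume A1--A4. In a group $(n,\mathcal S,\beta)$, put $r_l:=p_l(1-\tau_l)$. Then
\begin{equation}\label{eq:avg}
t-u\overline D=\lambda+\sum_{l\in\mathcal S}r_lX_l,\qquad 0\le r_l\le\alpha.
\end{equation}
If the precisions are optimal, then also
\begin{equation}\label{eq:cap}
r_l\sigma_l^2\le\sqrt{2mu/n},
\end{equation}
and consequently
\begin{equation}\label{eq:key}
\|r_lX_l\|^2=r_l\cdot r_l\sigma_l^2\le\alpha\sqrt{2mu/n}.
\end{equation}
Neither $r_l$ nor the optimality of the precisions depends on $\beta$.
\end{lemma}

The proof is given in Appendix~A. By \eqref{eq:avg}, the group consumes as if it saw the price with an error $\sum_l r_lX_l$. A stable source causes little error because $r_l\le\alpha$. A volatile source causes little error because consumers would otherwise buy more precision. The product \eqref{eq:key} covers both situations.

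\section{Centralized Scheme and Total Surplus}

The centralized scheme is the single group $(IL,\{1,\dots,L\},\beta_0)$. Denote its demand profile by $D^{cen}$ and its average demand by $\overline D^{cen}$. By A4 this is also the average demand in each SR.

\begin{definition}
The \emph{total surplus}, which as in \cite{chen} excludes prediction costs, is
\[
TS(D,W)=\sum_i U(D_i)-\int_0^{IL\overline D}\lambda(x,W)\,dx.
\]
\end{definition}

Let $D^0$ be the demand of each consumer under complete information (all $\tau_l=1$). Let $D^1$ be the demand without predictions (all $\tau_l=0$).

\begin{theorem}\label{thm:surplus}
Assume A1--A4. For any common precisions $\tau_l\in[0,1]$,
\begin{equation}\label{eq:loss}
\E[TS(D^0,W)-TS(D^{cen},W)]=\frac{\zeta}{2(u+\zeta)}\sum_{l=1}^L r_l\sigma_l^2.
\end{equation}
In particular,
\[
\E[TS(D^0,W)]\ge\E[TS(D^{cen},W)]\ge\E[TS(D^1,W)].
\]
\end{theorem}

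The proof is given in Appendix~B. In view of \eqref{eq:loss}, the ordering is a consequence of $0\le r_l\le\alpha$. At optimal precisions, \eqref{eq:cap} further shows that the loss is at most $\sqrt{muL/(2I)}$, whatever the output variances.

\textbf{Remark:} The ordering can fail if the same policy is applied to correlated outputs. Take $L=2$, $X_2=-X_1$, independent noises, and $\tau_1=\tau_2\in(0,1)$. Then $\overline D^{cen}=D^1$, while each individual demand is $D^1$ plus nonzero noise. As $U$ is strictly concave, predictions lower the expected surplus. So A3 cannot simply be removed, here or in \cite{chen}.

\section{Decentralized Scheme and the Demand Gap}

\subsection{Mechanism description}

In the decentralized prediction provision (DPP) algorithm of \cite{chen}, each SR is a group of its own. Precisions and predictions are fixed at the outset, and $\beta_l^{(0)}=0$. Two steps are repeated for $k=0,1,\dots$

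\textbf{Step 1:} SR $l$ acts as the group $(I,\{l\},\beta_l^{(k)})$. Let $D_l^{(k+1)}$ be its average demand. Each member reports its demand minus $1/I$ times its prediction. By A4 the reports add up to $ID_l^{(k+1)}-W_l$.

\textbf{Step 2:} The VPP sends to SR $l$ the signal
\begin{equation}\label{eq:beta}
\beta_l^{(k+1)}=\beta_0+\alpha\sum_{j\ne l}\big(ID_j^{(k+1)}-W_j\big).
\end{equation}

\subsection{Convergence and comparison}

The convergence condition of \cite{chen} is
\begin{itemize}
\item[C1:] $(L-2)\gamma<u$.
\end{itemize}
Put $\kappa:=\sqrt{2mu/I}$ and $\sigma_{\min}:=\min_l\sigma_l$.

\begin{theorem}\label{thm:gap}
Assume A1--A4 and C1, and let each scheme use its optimal precisions. Then $D_l^{(k)}$ converges, for every $l$ and every realization of $W$, to a limit $\hat D_l^{dis}$. The gap $\Delta_l:=\overline D^{cen}-\hat D_l^{dis}$ satisfies $\E[\Delta_l]=0$ and
\begin{equation}\label{eq:main}
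\Var(\Delta_l)\le\frac1{u^2}\min\left\{(1+L^{1/4})^2\alpha\kappa,\ \frac{4\kappa^2}{\sigma_{\min}^2}\right\}.
\end{equation}
\end{theorem}

The proof is given in Appendix~C. The first bound does not involve the output variances, so it gives Theorem~2 of \cite{chen} with an explicit constant. The second tends to zero when all sources become highly uncertain, in line with the experiments reported there.

\textbf{Remark:} Uniform boundedness survives correlation. Suppose the same policies and precisions, which depend only on means and variances, are applied to arbitrarily correlated outputs. Then \eqref{eq:avg}--\eqref{eq:key} are unchanged. Appendix~C uses A3 only to add the variances of $L$ terms, and the triangle inequality can be used instead. This gives $\E[\Delta_l]=0$ and $\Var(\Delta_l)\le(1+L^{3/4})^2\alpha\kappa/u^2$.

\section{Illustrative Example}

The short argument loses only a constant factor in the worst case. Assume A1--A4 and C1, with $L\ge2$ and $m>0$. Choose $\sigma_l^2=\kappa/(\alpha\sqrt L)$ for all $l$. By \eqref{eq:tau}, all optimal precisions vanish in both schemes, so every $r_l$ equals $\alpha$. Identity \eqref{eq:gap} becomes
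\[
u\Delta_l=\alpha\Big(X_l-\theta\sum_{j=1}^L X_j\Big),\qquad \theta:=\frac{u+\gamma}{u+\zeta}.
\]
Condition C1 says that $\theta>1/2$. Since $(1-\theta)^2+\theta^2\ge1/2$,
\[
\Var(\Delta_l)=\frac{\alpha\kappa}{u^2\sqrt L}\big[(1-\theta)^2+(L-1)\theta^2\big]
\ge\frac{\sqrt L}{4}\,\frac{\alpha\kappa}{u^2}.
\]
On the other hand, $(1+L^{1/4})^2\le4\sqrt L$. Hence the first bound in \eqref{eq:main} is at most 16 times the supremum of $\Var(\Delta_l)$ over the output variances. For $m=0$ both quantities are zero.

\section{Conclusion}

In the large-population model of \cite{chen}, the centralized demand and the limit of the DPP algorithm solve the same linear market equations with different price prediction errors. Optimal purchase of precision bounds each error uniformly in the level of uncertainty. These two facts give the demand gap theorem without closed-form solutions. Finite populations, in which the averaged noise does not vanish, are not treated here.

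\appendix

\subsection{Proof of Lemma \ref{lem}}

Comparing coefficients in \eqref{eq:rule} gives $ub_l=p_l\tau_l$. Substituting this into the definition of $p_l$ gives
\[
p_l\,(1+n\alpha\tau_l/u)=\alpha.
\]
Hence $0<p_l\le\alpha$ and $0\le r_l\le\alpha$. Moreover, $p_l$, $r_l$ and the sum in \eqref{eq:payoff} do not involve $\beta$. Averaging \eqref{eq:rule} over the group and subtracting \eqref{eq:price} gives the identity in \eqref{eq:avg}.

Let the precisions be optimal. If $\tau_l=1$, then $r_l=0$ and \eqref{eq:cap} holds. Otherwise a consumer could raise $\tau_{il}$, so the derivative of \eqref{eq:payoff} at $\tau_{il}=\tau_l$ is not positive:
\[
\frac{p_l^2\sigma_l^2}{2u}\le\frac{m}{n\sigma_l^2(1-\tau_l)^2}.
\]
This is \eqref{eq:cap}. Multiplying it by $r_l\le\alpha$ gives \eqref{eq:key}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:surplus}}

Let $\lambda^0=\lambda(ILD^0,W)$. From $t-uD^0=\lambda^0$, the demand $D^0$ is a constant plus $\frac{\alpha}{u+\zeta}\sum_lX_l$. Let $D_i,\overline D,\lambda,\hat\lambda_i$ refer to the centralized scheme. The functions $U'$ and $\lambda(\cdot,W)$ are affine, so the trapezoid rule integrates them exactly:
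\begin{align*}
U(D^0)-U(D_i)&=\tfrac12(\lambda^0+\hat\lambda_i)(D^0-D_i),\\
\int_{IL\overline D}^{ILD^0}\lambda(x,W)\,dx&=\sum_i\tfrac12(\lambda^0+\lambda)(D^0-\overline D).
\end{align*}
The noise $D_i-\overline D$ has mean zero and is uncorrelated with $\lambda^0+\lambda$. So $\overline D$ may be replaced by $D_i$ in the expectation of the last sum. The left side of \eqref{eq:loss} is therefore
\[
\frac12\sum_i\E\big[(\hat\lambda_i-\lambda)(D^0-D_i)\big].
\]
The error $\hat\lambda_i-\lambda=\sum_l(r_lX_l-p_l\tau_l\varepsilon_{il})$ is orthogonal to every affine function of the predictions held by $i$, and in particular to $D_i$. By A3 its inner product with $D^0$ is $\frac{\alpha}{u+\zeta}\sum_lr_l\sigma_l^2$. Summing over the $IL$ consumers proves \eqref{eq:loss}.

Finally, $0\le r_l\le\alpha$, and $D^1$ is the case in which every $r_l$ equals $\alpha$. The ordering follows. \hfill$\square$

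\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}
\subsection{Proof of Theorem \ref{thm:gap}}

Let $e_0=\sum_jr_j^{cen}X_j$ be the error term in \eqref{eq:avg} for the centralized group, and let $e_l=r_l^{dis}X_l$ be the one for SR $l$. By Lemma~\ref{lem}, $e_l$ is the same in every iteration. For $k\ge1$, \eqref{eq:avg} and \eqref{eq:beta} give
\begin{align*}
(u+L\gamma)\overline D^{cen}&=y-e_0,\\
(u+\gamma)D_l^{(k+1)}+\gamma\sum_{j\ne l}D_j^{(k)}&=y-e_l,
\end{align*}
where $y=t-\beta_0+\alpha\sum_jW_j$. By C1, $(L-1)\gamma<u+\gamma$. The iteration is thus a contraction in the maximum norm, and it converges.

Passing to the limit and subtracting the two equations,
\[
u\Delta_l+\gamma\sum_{j=1}^L\Delta_j=e_l-e_0.
\]
Summing over $l$ gives $(u+L\gamma)\sum_j\Delta_j=\sum_{j=1}^Le_j-Le_0$. Hence
\begin{equation}\label{eq:gap}
u\Delta_l=e_l-\frac{ue_0+\gamma(e_1+\dots+e_L)}{u+L\gamma}.
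\end{equation}
All the errors have mean zero, so $\E[\Delta_l]=0$. The fraction is a convex combination of $e_0,\dots,e_L$, so
\begin{equation}\label{eq:norm}
u\|\Delta_l\|\le\|e_l\|+\max_{0\le j\le L}\|e_j\|.
\end{equation}
By \eqref{eq:key} with $n=I$, we have $\|e_j\|^2\le\alpha\kappa$ for $j\ge1$. By A3 and \eqref{eq:key} with $n=IL$, we have $\|e_0\|^2\le L\cdot\alpha\kappa/\sqrt L=\sqrt L\,\alpha\kappa$. Now \eqref{eq:norm} gives the first bound in \eqref{eq:main}.

For the second bound, \eqref{eq:cap} gives $\|r_lX_l\|^2\le2mu/(n\sigma_l^2)$. In the same way, $\|e_j\|^2\le\kappa^2/\sigma_{\min}^2$ for all $0\le j\le L$, and \eqref{eq:norm} applies again. \hfill$\square$

\setcounter{equation}{0}
\renewcommand{\theequation}{D.\arabic{equation}}
\subsection{Agreement with the closed forms}

This part is not used in Appendices~A--C. For given precisions, \eqref{eq:price} and \eqref{eq:rule} are linear equations for the policy, with the unique solution
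\[
b_0=\frac{t-\beta+\alpha\sum_{l\in\mathcal S}\overline w_l}{u+n\alpha},\qquad
b_l=\frac{\alpha\tau_l}{u+n\alpha\tau_l}.
\]
Thus $r_l=\alpha u(1-\tau_l)/(u+n\alpha\tau_l)$, which decreases strictly and continuously from $\alpha$ to $0$ on $[0,1]$.

The payoff \eqref{eq:payoff} is concave in $\tau_{il}$. For $m>0$, the precision $\tau_l$ is therefore optimal exactly when $\tau_l<1$ and \eqref{eq:cap} holds, with equality if $\tau_l>0$. This has the unique solution
\begin{equation}\label{eq:tau}
\tau_l=\max\left(0,\ \frac{\sigma_l^2-\sqrt{2mu/n}/\alpha}{\sigma_l^2+\sqrt{2mn/u}}\right).
\end{equation}
For $m=0$ the payoff is strictly increasing, so $\tau_l=1$, again as in \eqref{eq:tau}. Taking $n=IL$ and $n=I$ gives the policies and precisions of \cite[Props.~1--4]{chen}. Hence $\overline D^{cen}$ and $\hat D_l^{dis}$ are the two demands compared in \cite[Thm.~2]{chen}.

\end{document}
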